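# The range of validity of the wild bootstrap for White's Wald statistic in analysis of covariance models with many groups and covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

White's heteroskedasticity-robust Wald statistic, calibrated by the wild bootstrap, gives a valid test in the analysis of covariance (ANCOVA) when the numbers of groups and covariates are fixed. We determine how far this extends when both may grow. Let $q$ be the number of tested restrictions and $h$ the largest leverage. For $qh^4\to0$ we give necessary and sufficient conditions for bootstrap consistency. Rademacher multipliers work if $qh^2\to0$ and can fail otherwise. Multipliers with third moment one work in every design with $qh^3\to0$. This range is optimal: if $qh^3$ tends to any positive constant, there are designs in which no method estimates the null distribution consistently. In the one-way ANCOVA with $a$ groups of size at least $n$ and a fixed number of regular covariates, the two kinds of multipliers allow $a=o(n^2)$ and $a=o(n^4)$, respectively. Both bounds are sharp. In that model, an iterated bootstrap with complex multipliers allows $a=o(n^K)$ for any prescribed $K$.

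**Keywords**

Analysis of covariance, Heteroskedasticity-consistent covariance matrix estimator, Leverage, Many restrictions, Skewness, Wild bootstrap

## 1 Introduction

### 1.1 The analysis of covariance model with many groups

Multi-centre studies and factorial experiments often compare many adjusted means, each estimated from few subjects. If the variances differ, a natural statistic is the Wald statistic built on the heteroskedasticity-consistent covariance matrix estimator (HCCME) of White (1980). Its chi-square approximation is liberal in small samples. Zimmermann, Pauly and Bathke (2017) therefore calibrated it by the wild bootstrap (Wu, 1986; Liu, 1988; Mammen, 1993). Their main result, Theorem 2, shows that the bootstrap consistently estimates the null distribution, whatever the true parameter.

That theorem keeps the numbers of groups and covariates fixed, with bounded covariates and comparable group sizes. In this limit the chi-square approximation is also correct, and the choice of multipliers is immaterial. The theorem thus leaves open how many groups can be compared at a given group size, and whether resampling increases that number.

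### 1.2 Heteroskedasticity-consistent inference in growing dimension

Mammen (1993) studied the wild bootstrap for linear contrasts and F statistics in models of growing dimension. Fang and Koike (2020) treated Euclidean norms of high-dimensional sums. Neither involves inverting an HCCME of growing dimension. For a fixed number of restrictions, Cattaneo, Jansson and Newey (2018) and Jochmans (2022) allow proportionally many covariates by changing the variance estimator, and Li (2025) gives a corresponding wild bootstrap.

For many restrictions, Anatolyev and Sølvsten (2023) supply a leave-out critical value for the F statistic, valid even when $q$ is proportional to the sample size. Lim et al. (2026) adapt this approach to sparse models. Both avoid the robust Wald statistic because of the inversion, and Anatolyev and Sølvsten explicitly leave its theory open. In the one-way layout without covariates, Akritas and Papadatos (2004) showed that their approximation for the weighted statistic needs group sizes that grow suitably fast with the number of groups.

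Matching third moments is a classical way to improve bootstrap accuracy (Liu, 1988; Mammen, 1993), and it also helps for high-dimensional maxima (Deng and Zhang, 2020; Das, 2026). For regression tests, however, Rademacher multipliers are the usual recommendation (Davidson and Flachaire, 2008).

### 1.3 Objectives

We keep the statistic and the resampling scheme of Zimmermann, Pauly and Bathke and let the dimension grow. Firstly, we find the null distribution of the statistic well beyond the range of the chi-square approximation. Secondly, we characterize bootstrap consistency, in a theorem that contains their Theorem 2. Thirdly, we extend the range by iteration in regular designs. Finally, we prove matching negative results, one of which applies to every possible method. All proofs are in the Appendix.

## 2 White's statistic in the general ANCOVA model

Consider the model $Y=X\beta+\epsilon$, where $X$ is a fixed $N\times c$ matrix of full column rank, and the hypothesis $H_0:H\beta=0$, where $H$ has full row rank $q\ge1$. The matrices, their dimensions and the error laws may all change with $N$. Write
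$$P=(p_{ij})=X(X'X)^{-1}X',\qquad M=(m_{ij})=I-P,\qquad h=\max_ip_{ii}.$$
The one-way ANCOVA with $a$ groups and $r$ covariates is the case $X=(\bigoplus_{g=1}^a\mathbf 1_{n_g},Z)$, with $H_0$ stating that the $a$ adjusted means are equal, so that $q=a-1$.

Put $V_0=X(X'X)^{-1}H'$. For deterministic weights $\omega_i$ define
$$W(x)=x'V_0\big\{V_0'\operatorname{diag}\big(\omega_i(Mx)_i^2\big)V_0\big\}^{-1}V_0'x, \tag{1}$$
with $W(x)=0$ if the inverse does not exist. White's statistic is $T=W(Y)$, which equals $W(\epsilon)$ under $H_0$. Let $\sigma_i^2=E\epsilon_i^2$, $\kappa_i=E\epsilon_i^3$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. We assume the following.

- **(A1)** The errors are independent and centred, and $E\epsilon_i^{16}$ is uniformly bounded.
- **(A2)** $V_0'\Sigma V_0\succeq d\,V_0'V_0$ for a constant $d>0$.
- **(A3)** $\max_i|\omega_i-1|=O(h)$.

With $G=(g_{ij})=V_0(V_0'\Sigma V_0)^{-1}V_0'$, define
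$$B=\sum_ig_{ii}\{\sigma_i^2-\omega_i(M\Sigma M)_{ii}\}+2\sum_i\{g_{ii}^2\sigma_i^4-(G\Sigma M)_{ii}^2\},$$
$$\Lambda=\sum_{i,j}\kappa_i\kappa_j\,(g_{ii}g_{ij}g_{jj}+g_{ij}^3),\qquad \psi_i=\sum_jg_{ij}g_{jj}\kappa_j,\qquad\Psi=\sum_i\psi_i^4 .$$
We write $\lesssim$ for inequality up to a constant not depending on $N$. Section A.1 shows that
$$|B|\lesssim qh,\qquad 0\le\Lambda\lesssim qh,\qquad\Psi\lesssim h\Lambda^2\lesssim q^2h^3. \tag{2}$$
Let $F_q$ denote the $\chi^2_q$ distribution function.

**Theorem 1.** *Assume (A1)–(A3), $qh^4\to0$ and $\Psi=o(q)$. Then*
$$\sup_x\big|P_{H_0}(T\le x)-F_q(x-B-\Lambda)\big|\to0 .$$

### 2.1 Meaning of the assumptions

Assumption (A2) holds if the variances are bounded away from zero. Assumption (A3) covers White's estimator and the HC1 to HC4 modifications (MacKinnon and White, 1985; Cribari-Neto, 2004). The covariates need not be bounded, and the groups need not be balanced.

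The shift $B$ depends only on variances and plays the role of Welch's (1951) correction. The shift $\Lambda$ is due to skewness. It generalizes the classical skewness term in the mean of a squared $t$ statistic (see Hall, 1992). Both are negligible against the standard deviation $\sqrt{2q}$ if $qh^2\to0$.

The quantity $\Psi$ measures how strongly the skewness shift depends on the variances of a few observations. By (2), $\Psi=o(q)$ whenever $qh^3\to0$. It also holds under the regularity condition

- **(R)** $\max_i\sum_j(|g_{ij}|+|p_{ij}|)$ is bounded,

because then $|\psi_i|\lesssim h$ and $\Psi\lesssim h^2\sum_i\psi_i^2\lesssim qh^3$. The covariate conditions of Zimmermann, Pauly and Bathke lead to (R) for any number of groups.

**Proposition 1.** *In the one-way ANCOVA, let $n$ be the smallest group size and $\tilde Z$ the matrix of covariates centred within groups. Suppose that $r$ is fixed, the covariates are bounded, and both $\min_i\sigma_i^2$ and the smallest eigenvalue of $\tilde Z'\tilde Z/N$ are bounded away from zero. Under (A1), conditions (A2) and (R) hold and $h\asymp1/n$.*

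## 3 The wild bootstrap for White's statistic

Let $u=MY$. The bootstrap data are $Y_i^*=\rho_i\xi_iu_i$, and $T^*=W(Y^*)$.

- **(A4)** The $\rho_i$ are deterministic with $\max_i|\rho_i-1|=O(h)$. The $\xi_i$ are i.i.d. and independent of the data. Their law is fixed and has mean 0, variance 1 and moments of all orders.

Put $\tau=E\xi_1^3$. Zimmermann, Pauly and Bathke use $\rho_i=(1-p_{ii})^{-1/2}$ and Rademacher multipliers, for which $\tau=0$. The two-point law of Mammen (1993) has $\tau=1$. We write $P^*$ and $E^*$ for probability and expectation given the data, and call the bootstrap *consistent* if
$$\sup_x\big|P^*(T^*\le x)-P_{H_0}(T\le x)\big|\to0\quad\text{in probability.} \tag{3}$$
Since $u=M\epsilon$, this property does not depend on the true $\beta$.

**Theorem 2.** *Assume (A1)–(A4) and $qh^4\to0$.*

1. *If $\Psi=o(q)$, then $\sup_x|P^*(T^*\le x)-F_q(x-B-\tau^2\Lambda)|\to0$ in probability.*
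2. *The bootstrap is consistent if*
$$(1-\tau^2)\Lambda=o(\sqrt q)\quad\text{and}\quad\Psi=o(q). \tag{4}$$
*If the variances are bounded away from zero, (4) is also necessary.*
3. *In particular, it is consistent for all multipliers if $qh^2\to0$ or if all $\kappa_i$ vanish. For $\tau^2=1$ it is consistent if $qh^3\to0$ or if (R) holds.*
4. *If $q$ is bounded, the sixteenth moment in (A1) may be replaced by an absolute moment of order $2+\gamma$, for any $\gamma>0$. The null law of $T$ and the conditional law of $T^*$ are then both asymptotically $\chi_q^2$, and (3) holds.*

Under (4), the bootstrap test has asymptotic level $\alpha$. The assumptions of Zimmermann, Pauly and Bathke give fixed $q$, $h=O(1/N)$ and (A2), so part 4 contains their Theorem 2. If leverages are of order $c/N$, part 3 allows both $q$ and $c$ to be $o(N^{3/4})$ with no further condition on the design.

To go beyond $qh^4\to0$, we would like multipliers with mean zero and all higher moments equal to one. No real variable has these moments, but a complex one does. Let $\zeta=2e^{\mathrm i\theta}$, where $\theta\in[0,2\pi)$ has density
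$$\frac1{2\pi}\Big(1+2\sum_{j\ge2}2^{-j}\cos j\theta\Big).$$
This function is nonnegative, $E\zeta=0$, and $E\zeta^j=1$ for all $j\ge2$.

Let $\zeta^{(1)},\dots,\zeta^{(K)}$ be vectors of independent copies of $\zeta$. With $\circ$ the entrywise product, set
$$Y^{(0)}=Y,\qquad Y^{(l)}=\zeta^{(l)}\circ MY^{(l-1)}.$$
Evaluate (1) at complex vectors without conjugation, and let $\overline W$ be the real part of $W$, clipped to $[-q/h,q/h]$. Define
$$\hat m=\sum_{l=1}^K(-1)^{l-1}\binom Kl E^*\overline W(Y^{(l)}).$$
This depends on the data only through $u$. The binomial combination is that of the iterated bootstrap (Hall and Martin, 1988; Koltchinskii, 2022). Complex pseudo-errors were used for bias removal by Stefanski (1989).

**Theorem 3.** *Assume (A1)–(A3) and (R), with error moments of every order uniformly bounded. If $qh^K\to0$ for a fixed integer $K\ge1$, then*
$$\sup_x\big|P_{H_0}(T\le x)-F_q(x-\hat m+q)\big|\to0\quad\text{in probability.}$$
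*Rejecting when $T>\hat m-q+F_q^{-1}(1-\alpha)$ gives a test of asymptotic level $\alpha$.*

## 4 Limits of validity

**Theorem 4.** *Consider the one-way hypothesis with $a$ groups of equal size $n\to\infty$, and assume (A3) and (A4).*

1. *Suppose that there are no covariates, the errors are standard normal, and $\omega_i$ and $\rho_i$ do not depend on $i$. If $a/n^4\to\vartheta\in(0,\infty)$, then (3) fails for every multiplier law other than the Rademacher law. In particular, it fails whenever $\tau^2=1$.*
2. *Let $n$ be even and $a$ odd, with $n^3\lesssim a=o(n^4)$. There are a design with one bounded covariate and $h=2/n$, two error distributions satisfying (A1) with variances in $[1,2]$, and a constant $\delta>0$ with the following property. For all large $n$ and every estimator $\hat F$ based on the data,*
$$P_{H_0}\Big(\sup_x|\hat F(x)-P_{H_0}(T\le x)|>\delta\Big)>\tfrac14$$
*under at least one of the two error distributions.*

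In part 2, $qh^3$ may converge to any positive constant. Hence, over general designs, the wild bootstrap with $\tau^2=1$ attains the largest range in terms of $qh^3$ that any method can attain. Part 2 also shows that (R) cannot be dropped from Theorem 3 when $K\ge4$.

## 5 Example: the one-way layout

Take $a$ groups of size $n$, no covariates, HC2 weights, and i.i.d. errors with a fixed law satisfying (A1), with variance 1 and third moment $\kappa$. Then $G=P-\mathbf 1\mathbf 1'/N$, and direct calculation gives
$$B=\frac{2(a-1)^2}N,\qquad\Lambda=\frac{\kappa^2(a-1)(a-2)}N,\qquad\Psi=0 .$$
Let $a/n^2\to\vartheta\in(0,\infty)$. By Theorems 1 and 2, the rejection probability under $H_0$ tends to
$$1-\Phi\big(z_{1-\alpha}-s\sqrt{\vartheta/2}\big),$$
where $s=2+\kappa^2$ for the chi-square test and $s=(1-\tau^2)\kappa^2$ for the bootstrap test. For centred exponential errors, $\vartheta=1/8$ and $\alpha=0.05$, the limit is about $0.44$ for the chi-square test and $0.26$ for Rademacher multipliers. It is $0.05$ for Mammen's multipliers.

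For the ANCOVA of Proposition 1 with arbitrarily skewed errors, the ranges of validity are as follows.

| Calibration of $T$ | Valid if | Balanced case | Sharpness |
|---|---|---|---|
| Chi-square or Rademacher bootstrap | $a=o(n^2)$ | $a=o(N^{2/3})$ | example above |
| Wild bootstrap with $\tau^2=1$ | $a=o(n^4)$ | $a=o(N^{4/5})$ | Theorem 4, part 1 |
| $K$-fold complex bootstrap | $a=o(n^K)$ | $a=o(N^{K/(K+1)})$ | not claimed |

## 6 Concluding remarks

With many groups, the wild bootstrap is valid where the chi-square approximation is not, and the choice of multipliers matters at first order. Under skewness, the usual preference for Rademacher multipliers is reversed.

Our results are asymptotic, and we report no simulations. We have not optimized the moment conditions for growing $q$ or analysed the Monte Carlo cost of $\hat m$. The case of $q$ proportional to $N$ is not covered; there, the test of Anatolyev and Sølvsten (2023), based on a different statistic, remains available. Finally, part 2 of Theorem 4 concerns estimation of the null distribution of $T$. It does not exclude valid tests constructed in other ways.

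## Appendix: Proofs

### A.1 Auxiliary results

Put $V=V_0(V_0'\Sigma V_0)^{-1/2}$. Replacing $V_0$ by $V$ leaves (1) unchanged, and
$$G=VV',\quad V'\Sigma V=I,\quad G\Sigma G=G,\quad GM=0,\quad 0\preceq G\preceq P/d .$$
Hence $\|G\|\lesssim1$, $\operatorname{tr}G\lesssim q$, $\sum_jg_{ij}^2\lesssim g_{ii}\lesssim h$ and $|g_{ij}|\lesssim\sqrt{g_{ii}h}$. Also $\sum_jp_{ij}^2\le h$ and $|p_{ij}|\le h$. For diagonal $D$ it follows that
$$(MDM)_{ii}=D_{ii}+O(h\|D\|),\qquad|(GDM)_{ii}|\lesssim\|D\|\sqrt{g_{ii}h}. \tag{5}$$
This gives $|B|\lesssim qh$.

Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1=w'Gw$ with $w_i=\kappa_ig_{ii}$, and $\Lambda_2=\sum\kappa_i\kappa_jg_{ij}^3$. Both are $O(qh)$. Both are nonnegative, the second by Schur's product theorem. Since $\psi=Gw$, we have $\psi_i^2\le g_{ii}\Lambda_1$ and $\sum\psi_i^2\lesssim\Lambda_1$. This proves (2).

**Graph sums.** Let $\Gamma$ be a fixed connected multigraph, with loops allowed. Label each edge by a matrix $A\in\{G,P\}$, and give each vertex $s$ a bounded weight function $c_s$. Define
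$$\operatorname{val}(\Gamma)=\sum_{(i_s)}\prod_sc_s(i_s)\prod_{\text{edges }st}A_{i_si_t},$$
where every index runs over $1,\dots,N$. The *excess* $k$ is the number of edges minus the number of vertices. The components left after deleting all bridges are called *cells*. The cells and bridges form a tree. A cell is *terminal* if it meets at most one bridge.

The next lemma is a leverage-sensitive version of the graph bounds of Mingo and Speicher (2012), from which we take the role of the terminal cells.

**Lemma 1.** *If $\Gamma$ has $L$ terminal cells and each contains a $G$-edge, then*
$$|\operatorname{val}(\Gamma)|\lesssim q^{\max(L,2)/2}h^k.$$
*If (R) also holds, then $|\operatorname{val}(\Gamma)|\lesssim qh^k$.*

*Proof.* Subdivide every edge once, using $G=G\Sigma G$ and $P=PP$. This preserves the value, $k$, $L$ and the hypothesis. There are now no loops, and every edge has an endpoint of degree two.

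*A rooted bound.* Consider a connected, bridgeless, loopless graph of excess $k$ with a root $o$ that carries no index. Suppose that every edge not at $o$ has an endpoint of degree two. Suppose also that each edge at $o$ carries a vector $f$, indexed by its other endpoint, with $\|f\|_2\lesssim\sqrt h$ and $\|f\|_\infty\lesssim h$. We claim that the sum over the remaining indices is $O(h^{k+1})$.

A connected bridgeless graph can be built from $o$ by successively adding ears, that is, paths or cycles whose ends are already present and whose interior vertices are new (Robbins, 1939). A non-root vertex of degree two receives both its edges at once, so an ear can be a single edge only if it meets $o$.

We assign distinct real times to the edges, ear by ear. The *span* of a vertex is the interval between the first and last times of its edges, and the span of $o$ is $\mathbb R$. Name the ends $s,t$ of a new ear so that the span of $s$ starts no later than that of $t$. Choose increasing times along the ear, the first inside the span of $s$ and the last inside the span of $t$. Existing spans do not change. Say that a non-root vertex is *opened* by its first edge and *closed* by its last. By construction, each edge opens at most one vertex and closes at most one other.

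Now multiply in the edges in order of time. Include each vertex weight when the vertex opens, and sum over its index when it closes. At each stage we have an array indexed by the open vertices. Up to a constant, an edge multiplies its Euclidean norm by at most

- $h$, if it neither opens nor closes a vertex (entrywise bound);
- $\sqrt h$, if it does exactly one of the two (row norm, with Cauchy–Schwarz when closing);
- $1$, if it does both (operator norm).

Every non-root vertex opens once and closes once. The total exponent of $h$ is thus the number of edges minus the number of non-root vertices, which is $k+1$.

*Bridgeless graphs.* Let $f_s(i)$ be the graph sum with the index at $s$ fixed to $i$. The rooted bound gives $\|f_s\|_\infty\lesssim h^{k+1}$.

If there is a $G$-edge, take its midpoint as root, with index $i$. Its two edges carry rows of $G$, which satisfy the required bounds with an extra factor $\sqrt{g_{ii}/h}$ each. Summing $(g_{ii}/h)h^{k+1}$ over $i$ gives $|\operatorname{val}|\lesssim qh^k$. Since signs can be put into $c_s$, we also get $\|f_s\|_1\lesssim qh^k$. Hence $\|f_s\|_2\lesssim\sqrt q\,h^{k+1/2}$.

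*Graphs with bridges.* Summing out a terminal cell of excess $k_0$ leaves the vector $Af_s$ on its bridge, and
$$\|Af_s\|_2\lesssim\sqrt q\,h^{k_0}\sqrt h,\qquad\|Af_s\|_\infty\lesssim\sqrt q\,h^{k_0}h .$$
Contract all terminal cells into a single root. The resulting graph is bridgeless, since every bridge had a terminal cell on each side. The rooted bound gives $q^{L/2}h^k$.

Under (R), keep one terminal cell and sum out the other cells from the leaves of the tree inwards. A cell of excess $k_0$ leaves a vertex weight with $\|Af_s\|_\infty\lesssim h^{k_0+1}$. The bridgeless bound for the remaining cell then gives $qh^k$. ∎

Put $Q(e)=\sum_{i\ne j}g_{ij}e_ie_j$. The next lemma combines Lindeberg's method for multilinear forms (Rotar, 1979) with the two-replicate argument of Hoeffding (1952).

**Lemma 2.** *Let $h\to0$, with error moments of order $2+\gamma$ bounded for some $\gamma\in(0,1]$. Then the law of $q+Q(\epsilon)+o_P(\sqrt q)$ is at Kolmogorov distance $o(1)$ from $F_q$. The same holds in probability for the conditional law of $q+Q(\xi\circ\epsilon)+o_P(\sqrt q)$, where $o_P$ refers to the joint law of $(\epsilon,\xi)$.*

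*Proof.* Let $\tilde\xi$ be an independent copy of $\xi$. The pairs $(\xi_i\epsilon_i,\tilde\xi_i\epsilon_i)$ are independent and centred, with covariance $\sigma_i^2I_2$. Replace them one at a time by normal pairs in
$$Ef\big(q^{-1/2}Q(\xi\circ\epsilon),\,q^{-1/2}Q(\tilde\xi\circ\epsilon)\big),$$
where $f$ has three bounded derivatives. The arguments are affine in the $i$th pair. Their coefficients are independent of that pair and have $L^{2+\gamma}$ norm $O(\sqrt{g_{ii}/q})$, by the Marcinkiewicz–Zygmund inequality. By Taylor's formula, the total error is $\lesssim\sum_i(g_{ii}/q)^{1+\gamma/2}\lesssim h^{\gamma/2}$.

For $z\sim N(0,\Sigma)$ we have $z'Gz\sim\chi^2_q$ and $q+Q(z)=z'Gz+O_P(\sqrt{qh})$. Pass to a subsequence on which $q$ is constant or diverges, so that $(\chi_q^2-q)/\sqrt q$ has a continuous limit law $F$. Two standardized bootstrap replicates then converge jointly to $F\otimes F$. The conditional distribution function at $x$ therefore has mean tending to $F(x)$ and variance tending to zero. Pólya's argument gives uniformity in $x$. The statement for $Q(\epsilon)$ follows from the same replacement with a single coordinate. ∎

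**Lemma 3.** *Let $A_N=b_N+U_N+o_P(1)$ and $\tilde A_N=\tilde b_N+\tilde U_N+o_P(1)$. Here $b_N,\tilde b_N$ are deterministic, and $U_N,\tilde U_N$ are centred with bounded fourth moments. If the Kolmogorov distance between the laws of $A_N$ and $\tilde A_N$ tends to zero, then $b_N-\tilde b_N\to0$ and $\operatorname{Var}U_N-\operatorname{Var}\tilde U_N\to0$.*

*Proof.* Subtract $b_N$ from both variables. Tightness forces $\tilde b_N-b_N$ to be bounded. Along subsequences, $U_N$ and $\tilde b_N-b_N+\tilde U_N$ have the same weak limit. Their first two moments converge by uniform integrability. ∎

### A.2 Proof of Theorem 1

We treat the original and bootstrap statistics together. Let $(x,e,\tau_e)$ be either $(\epsilon,\epsilon,1)$, with $\rho_i=1$, or $(Y^*,\xi\circ\epsilon,\tau)$. Expectations refer to the joint law. The $e_i$ are independent and centred, with variance $\sigma_i^2$ and third moment $\tau_e\kappa_i$. Put $J(e)=\sum_i\psi_i^2(e_i^2-\sigma_i^2)$. Assuming only (A1)–(A4) and $qh^4\to0$, we prove
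$$W(x)=q+B+\tau_e^2\Lambda+Q(e)-\tau_e^2J(e)+o_P(\sqrt q). \tag{6}$$
Since $\operatorname{Var}J(e)\lesssim\Psi$, Theorem 1 follows from (6) and Lemma 2.

**Step 1: Tree expansion.** Put $S=V'x$, $y=Mx$, $\delta_i=\omega_iy_i^2-\sigma_i^2$ and $\Delta=V'\operatorname{diag}(\delta_i)V$. Then $W(x)=S'(I+\Delta)^{-1}S$ whenever the inverse exists, and
$$S'\Delta^jS=\sum x_{i_0}\,g_{i_0i_1}\delta_{i_1}g_{i_1i_2}\cdots\delta_{i_j}g_{i_ji_{j+1}}\,x_{i_{j+1}} .$$
We call the path $0,\dots,j+1$ of $G$-edges the *spine*.

Insert $y_i=x_i-\sum_lp_{il}x_l$ and, for the bootstrap, $x_i=\rho_i\xi_i\epsilon_i-\rho_i\xi_i\sum_lp_{il}\epsilon_l$. Each $x_i$ and $y_i$ becomes a sum of *chains*. A chain is a path of $P$-edges starting at $i$, possibly of length zero, whose vertices carry functions of the error and multiplier at their own index. In every chain, the error occurs only at the last vertex, and there linearly. Every vertex after the first carries a centred variable. We split
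$$x_i=e_i+(\rho_i-1)e_i+\text{chains of positive length},$$
$$\delta_i=(e_i^2-\sigma_i^2)+(\omega_i\rho_i^2-1)e_i^2+\text{products of two chains, not both of length zero}.$$

Thus $S'\Delta^jS$ is a sum of boundedly many terms $F$. Each is $h^\ell$ times a sum over a tree with random vertex weights, where $\ell$ counts the factors $\rho_i-1$ and $\omega_i\rho_i^2-1$. If $n_c$ vertices carry centred variables, we call $n_c+2\ell$ the *order* of $F$.

The leading pieces $e_i$ and $e_i^2-\sigma_i^2$ have order one, and all other pieces have order at least two. Indeed, a product of two chains has either two centred last vertices off the spine, or one such vertex and a spine variable that is linear in the error. So the term $\mathcal F_j$ formed from the leading pieces has order $j+2$, and all other terms of $S'\Delta^jS$ have order at least $j+3$.

**Step 2: Expectations and the remainder.** By the moment–cumulant formula, $EF$ is $h^\ell$ times a sum of graph sums, one for each partition of the vertices. The graph is obtained by identifying the vertices in each block, and the weight of a block is the joint cumulant of its variables. Likewise, $\operatorname{Var}F$ is $h^{2\ell}$ times the sum over those partitions of two copies of the tree that link the copies. All expressions used in this section have degree at most 16 in the errors, so the weights are bounded.

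Discard every partition having a block whose cumulant vanishes identically. Then no centred vertex is a singleton. Hence the excess satisfies $k\ge n_c/2-1$ for one copy and $k\ge n_c-2$ for two copies.

We check the hypothesis of Lemma 1. It is clear for a bridgeless graph. Otherwise, let $U$ be the preimage of a terminal cell. Exactly one edge leaves $U$, so $U$ is one side of an edge of a tree, possibly together with the whole other copy. If $U$ contained no $G$-edge, it would be a final segment of a single chain. Exactly one of its vertices would involve the error, and linearly. As $U$ is a union of blocks, the block of that vertex would have cumulant zero, which was excluded.

So every terminal cell contains a $G$-edge, and $U$ contains an end of a spine. This gives $L\le2$ for one copy and $L\le4$ for two. Each terminal cell contains a cycle, so also $L\le k+1$. By Lemma 1,
$$|EF|\lesssim q\,h^{\lceil\operatorname{order}(F)/2\rceil-1}. \tag{7}$$

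The same expansion applies to $\operatorname{tr}\Delta^8$, whose spine is a cycle. Spine edges cannot become bridges, and neither can chain edges, by the preceding argument. Now $k\ge n_c/2$ and the order is at least 8. Therefore $E\operatorname{tr}\Delta^8\lesssim qh^4\to0$, and $\|\Delta\|\le1/2$ with probability tending to one. On that event,
$$\Big|W(x)-\sum_{j=0}^3(-1)^jS'\Delta^jS\Big|=S'\Delta^2(I+\Delta)^{-1}\Delta^2S\le2S'\Delta^4S .$$
By (7), the right side is $O_P(qh^2)=o_P(\sqrt q)$.

**Step 3: Fluctuations.** We have $\mathcal F_0=Q(e)+\sum g_{ii}e_i^2$, and the last sum has variance $O(qh)$. Every other term $F$ with $j\le3$ has order at least three, so $2\ell+k\ge1$ for each graph in its variance. By Lemma 1, such a graph contributes

- $O(qh)$ if $L\le2$;
- $O(q^{3/2}h^2)$ if $L=3$, since then $k\ge2$;
- $O(q^2h^4)$ if $L=4$, unless $k=3$ and $\ell=0$.

All three bounds are $o(q)$.

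Consider the exceptional case. Each of the four preimages $U$ contains exactly one spine end. It is therefore one side of a spine edge, and it contains at least two spine vertices. Because the copies are linked, each copy has a spine vertex outside these sets. Hence $j=3$. Moreover $n_c\le k+2=5$, so $F=\mathcal F_3$, and both $\{0,1\}$ and $\{3,4\}$ are blocks in each copy.

Replacing the variables at $\{0,1\}$ and at $\{3,4\}$ by their joint cumulants turns $\mathcal F_3$ into $\tau_e^2J(e)$. Thus $\operatorname{Cov}(\mathcal F_3,\tau_e^2J(e))$ is the sum over linking partitions in which the second copy has both these blocks. Similarly, $\operatorname{Var}(\tau_e^2J(e))$ is the sum over those in which both copies have them. By inclusion–exclusion, $\operatorname{Var}(\mathcal F_3-\tau_e^2J(e))$ involves only partitions in which neither copy has both blocks. It is therefore $o(q)$.

We conclude that $\sum_{j\le3}(-1)^jS'\Delta^jS$ equals its mean plus $Q(e)-\tau_e^2J(e)+o_P(\sqrt q)$.

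**Step 4: The mean.** By (7), terms of order at least five have mean $O(qh^2)$. It remains to evaluate $ES'S-ES'\Delta S+E\mathcal F_2$.

The $x_i$ are centred and uncorrelated. Write $D=\operatorname{Cov}(x)=\operatorname{diag}(s_i)$; by (5), $s_i=\sigma_i^2+O(h)$. Then
$$ES'S=q+\sum_ig_{ii}(s_i-\sigma_i^2).$$

Let $k_i=Ee_i^4-3\sigma_i^4$. A joint fourth cumulant of $x$ vanishes if some index occurs exactly once. The fourth cumulant of $x_i$ is $k_i+O(h)$. For $j\ne l$, the cumulant of $(x_j,x_j,x_l,x_l)$ is zero for the original data. For the bootstrap it is
$$\rho_j^2\rho_l^2\operatorname{Cov}(u_j^2,u_l^2)=\rho_j^2\rho_l^2\Big\{2(M\Sigma M)_{jl}^2+\sum_vm_{jv}^2m_{lv}^2(E\epsilon_v^4-3\sigma_v^4)\Big\}=O(h^2).$$
Using $\sum_jg_{ij}^2\lesssim g_{ii}$, $\sum_jm_{ij}^2\le1$ and $|m_{ij}|\le h$ for $j\neq i$, we obtain
$$E\{(Gx)_i^2y_i^2\}=(GDG)_{ii}(MDM)_{ii}+2(GDM)_{ii}^2+g_{ii}^2k_i+O(g_{ii}h^2).$$
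Now $(GDG)_{ii}=g_{ii}\{1+O(h)\}$. Applying (5) to $\Sigma$ and to $D-\Sigma$ gives
$$(MDM)_{ii}=(M\Sigma M)_{ii}+s_i-\sigma_i^2+O(h^2),\qquad(GDM)_{ii}^2=(G\Sigma M)_{ii}^2+O(g_{ii}h^2).$$
Since $S'\Delta S=\sum_i(Gx)_i^2\delta_i$ and $\omega_i(MDM)_{ii}-\sigma_i^2=O(h)$, it follows that
$$ES'\Delta S=\sum_i\Big[g_{ii}(s_i-\sigma_i^2)+g_{ii}\{\omega_i(M\Sigma M)_{ii}-\sigma_i^2\}+2(G\Sigma M)_{ii}^2+g_{ii}^2k_i\Big]+O(qh^2).$$

In $E\mathcal F_2$, the pairing $\{0,3\},\{1,2\}$ gives $\sum g_{ii}^2(k_i+2\sigma_i^4)$, because $G\Sigma G=G$. The other two pairings give $\tau_e^2\Lambda_1$ and $\tau_e^2\Lambda_2$. The one-block partition gives $O(\sum g_{ii}^3)=O(qh^2)$.

When the three expectations are combined, the terms in $s_i-\sigma_i^2$ and in $k_i$ cancel. What remains is $q+B+\tau_e^2\Lambda+O(qh^2)$, which proves (6). ∎

### A.3 Proof of Theorem 2

Part 1 follows from (6) and Lemma 2. A shift of size $o(\sqrt q)$ changes $F_q$ by $o(1)$ uniformly, so Theorem 1 gives sufficiency in part 2. Part 3 follows from (2) and Section 2.1.

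For necessity, suppose that (3) holds. Then the unconditional laws of $T$ and $T^*$ are at Kolmogorov distance $o(1)$. Divide (6) by $r_N=\sqrt{q+\Psi}$. The Burkholder and Rosenthal inequalities give $EQ(e)^4\lesssim q^2$ and $EJ(e)^4\lesssim\Psi^2$, so Lemma 3 applies. It yields $(1-\tau^2)\Lambda=o(r_N)$.

If $\tau^2\ne1$, then $r_N\lesssim\sqrt q+\sqrt h\,\Lambda$ implies $\Lambda=o(\sqrt q)$, and (2) gives $\Psi=o(q)$.

If $\tau^2=1$, we compare variances. The variables $Q(e)$ and $J(e)$ are uncorrelated, and $\operatorname{Var}Q(e)$ is the same in both cases. Lemma 3 therefore gives
$$(E\xi_1^4-1)\sum_i\psi_i^4E\epsilon_i^4=o(q+\Psi).$$
Here $E\xi_1^4-1\ge\tau^2=1$ by Cauchy–Schwarz, and $E\epsilon_i^4$ is bounded below. Hence $\Psi=o(q)$.

For part 4, we may take $\gamma\le1$. The variables $x_i-e_i$ are centred and uncorrelated with variance $O(h)$, so $S-V'e=o_P(1)$. Also $E(y_i-e_i)^2\lesssim h$, so $E|\omega_iy_i^2-e_i^2|\lesssim\sqrt h$. With $\Delta_0=V'\operatorname{diag}(e_i^2-\sigma_i^2)V$, this gives $E\|\Delta-\Delta_0\|\lesssim q\sqrt h$. By the von Bahr–Esseen inequality, each entry of $\Delta_0$ has absolute moment of order $1+\gamma/2$ at most $C\sum g_{ii}^{1+\gamma/2}\to0$. Therefore
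$$W(x)=e'Ge+o_P(1)=q+Q(e)+\operatorname{tr}\Delta_0+o_P(1)=q+Q(e)+o_P(1),$$
and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

As $MY=M\epsilon$, we may take $Y^{(0)}=\epsilon$. Define $S$ and $\Delta$ as before and put $\Pi(x)=\sum_{j<2K}(-1)^jS'\Delta^jS$. This is a polynomial in $x$ without conjugates. For $t\in\{0,1\}^K$ let
$$x(t)=\operatorname{diag}(\zeta^{(K)})(I-t_KP)\cdots\operatorname{diag}(\zeta^{(1)})(I-t_1P)\,\epsilon .$$
Its coordinates are sums of chains. Each vertex of such a chain carries a nonempty product of independent centred variables, and the error occurs only at the last vertex. The leading piece $e_i=\zeta_i^{(K)}\cdots\zeta_i^{(1)}\epsilon_i$ has $Ee_i=0$ and $Ee_i^2=\sigma_i^2$. So the tree expansion and the graph arguments of Section A.2 apply to $x(t)$ and to each $Y^{(l)}$, with conjugated copies where needed.

**Step 1: Bias.** A product of independent copies of $\zeta$ has the same moments $E(\cdot)^j$ as $\zeta$, and $\zeta\epsilon_i$ has the same moments as $\epsilon_i$. Hence $E\Pi(x(t))=E\Pi(Y^{(|t|)})$, where $|t|=\sum t_l$. It follows that
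$$\sum_{l=0}^K(-1)^l\binom KlE\Pi(Y^{(l)})=\sum_t(-1)^{|t|}E\Pi(x(t)).$$
On the right, a tree term cancels unless it contains a $P$-edge from each of the $K$ levels. Each such edge leads to its own centred vertex off the spine, and both ends of the spine are centred. The surviving terms thus have order at least $K+2$. By (7), the sum is $O(qh^{K/2})=o(\sqrt q)$.

**Step 2: Fluctuations.** Under (R), Lemma 1 shows that every term of order at least three has variance $O(qh)$. So
$$\Pi(\epsilon)=E\Pi(\epsilon)+Q(\epsilon)+o_P(\sqrt q).$$
For $l\ge1$, conditioning does not increase these variances, and $E^*\mathcal F_0=\sum g_{ii}\epsilon_i^2$ has variance $O(qh)$. Hence $E^*\Pi(Y^{(l)})=E\Pi(Y^{(l)})+o_P(\sqrt q)$.

**Step 3: Remainder.** Let $x=Y^{(l)}$ with $0\le l\le K$. The matrix $\Delta$ is complex symmetric, and the argument for $\operatorname{tr}\Delta^8$ gives $E\operatorname{tr}(\Delta\bar\Delta)^p\lesssim qh^p$ for every integer $p\ge1$. As $q\lesssim h^{-K}$, taking $p$ large shows that $\|\Delta\|=O(h^{1/4})$ in every $L^p$.

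Apply the Marcinkiewicz–Zygmund inequality conditionally, level by level. It shows that $v'x=O(\|v\|_2)$ in every $L^p$, for deterministic $v$. So $\|S\|_2^2=O(q)$ in every $L^p$.

On the event $\{\|\Delta\|\le1/2,\ \|S\|_2^2\le q/(2h)\}$ there is no clipping, and $|W-\Pi|\le2\|\Delta\|^{2K}\|S\|_2^2$. This bound has mean $O(qh^{K/2})$. The complementary event has probability $O(h^p)$ for every $p$, while $\overline W$ and $\Pi$ are $O(q/h)$ in $L^2$. Therefore $E|\overline W(x)-\operatorname{Re}\Pi(x)|=o(\sqrt q)$, and $W(\epsilon)=\Pi(\epsilon)+o_P(\sqrt q)$.

The three steps give $\hat m=E\Pi(\epsilon)+o_P(\sqrt q)$ and, under $H_0$, $T=E\Pi(\epsilon)+Q(\epsilon)+o_P(\sqrt q)$. Both assertions follow from Lemma 2. ∎

### A.5 Proof of Theorem 4

**Part 1.** A common weight $\omega_i$ rescales $T$ and $T^*$ equally, and a common $\rho_i$ cancels. So take both equal to one. We use the unconditional laws of $x=\epsilon$ and $x=Y^*$. In both cases the group vectors are i.i.d. and symmetric.

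For group $g$, let $w_g$ be the inverse of White's variance estimate for the mean $\bar x_g$, and let $R_g^2=(\sum x_i)^2/\sum x_i^2$, with sums over the group. Then
$$W(x)=\sum_gt_g^2-\frac{(\sum_gw_g\bar x_g)^2}{\sum_gw_g},\qquad t_g^2=w_g\bar x_g^2=\frac{R_g^2}{1-R_g^2/n}.$$

We first compute moments of $R=R_g$ for the bootstrap. By scale invariance, normalize the residuals of the group so that $\sum u_i^2=n$, and put $m_k=n^{-1}\sum u_i^k$. These are the standardized moments of a normal sample. They are bounded in every $L^p$, and $m_3,m_5$ are $O(n^{-1/2})$ in every $L^p$. Moreover $Em_4\to3$, $Em_6\to15$ and $nEm_3^2\to6$.

Write $R^2=A^2/(1+D)$, where $A=n^{-1/2}\sum u_i\xi_i$ and $D=n^{-1}\sum u_i^2(\xi_i^2-1)$. In every $L^p$ we have $A=O(1)$ and $D=O(n^{-1/2})$, while $R^2\le n$. So the event $|D|>1/2$ is negligible to every polynomial order, all moments of $R$ are bounded, and we may expand in powers of $D$.

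With $U=n^{-1}\sum_{i\ne j}x_ix_j$ we have $R^2=1+U/(1+D)$, so
$$ER^2=1+\sum_{l=0}^4(-1)^lE(UD^l)+O(n^{-5/2}).$$
Both indices of $U$ must be matched by factors of $D$. Hence the terms $l=0,1$ vanish, and
$$E^*(UD^2)=2\tau^2(m_3^2/n-m_6/n^2).$$
For $l=3$ and $l=4$, the conditional means are constant multiples of $m_3m_5/n^2$ and $m_3^2m_4/n^2$, up to terms of mean $O(n^{-3})$. Their expectations are therefore $O(n^{-3})$. Thus $ER^2=1-18\tau^2/n^2+o(n^{-2})$.

Let $\lambda=E\xi_1^4$. The moment–cumulant formula gives, up to terms of mean $O(n^{-2})$,
$$E^*A^4=3+\frac{(\lambda-3)m_4}n,\qquad E^*(A^4D)=\frac{6(\lambda-1)m_4}n,\qquad E^*(A^4D^2)=\frac{3(\lambda-1)m_4}n .$$
Hence
$$ER^4=E\{A^4(1-2D+3D^2)\}+O(n^{-3/2})=3-6\lambda/n+o(1/n).$$
By the central limit theorem, $ER^6\to15$.

For the original data, $R^2/n$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ law. So all moments of $R$ are bounded, $ER^2=1$, $ER^4=3n/(n+2)$ and $ER^6\to15$.

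In both cases $\max_gR_g^2\le n/2$ with probability tending to one, and then $\max_g t_g^2\le n$. Given all $w_g$ and $|\bar x_g|$, the signs of the $\bar x_g$ are independent and fair. The subtracted term in $W(x)$ thus has conditional mean at most $\max_gt_g^2$. With $\varphi(R)=R^2+R^4/n+R^6/n^2$, we obtain
$$W(x)=\sum_g\varphi(R_g)+O_P(n+a/n^3)=\sum_g\varphi(R_g)+o_P(\sqrt a).$$
After division by $\sqrt a$, the bootstrap and original means of the sum differ by a quantity tending to
$$-\sqrt\vartheta\,\{18\tau^2+6(\lambda-1)\}.$$
This is nonzero unless $\lambda=1$, that is, unless $\xi_1$ is Rademacher. Lemma 3 now contradicts (3).

**Part 2.** Write $a=2b+1$ and number the groups $0,\dots,2b$. In group 0, the covariate equals $1$ and $-1$ equally often. It equals $(2b)^{-1/2}$ in groups $1,\dots,b$ and $-(2b)^{-1/2}$ in the remaining groups. Thus $z=\sqrt n\,(v+t)$, where $v$ and $t$ are unit vectors supported inside and outside group 0, respectively. The column space of $X$ is spanned by the group indicators and $v$. So $P$ is block diagonal and $h=2/n$.

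The errors in group 0 are $N(0,\theta)$, with $\theta\in\{1,1+n^{-1/2}\}$. In groups $1,\dots,b$ they are centred standard exponential, with third moment $\kappa=2$. In the remaining groups they have the reflected law. We take $\beta=0$.

The column space of $V_0$ is the orthogonal complement of $\mathbf 1$ and $z$ in that of $X$. It is the sum of three subspaces:

- the line through $t-v$;
- the line through the unit contrast $s$ between group 0 and all other observations;
- the group-constant vectors that vanish on group 0 and are orthogonal to $\mathbf 1$ and $t$.

These are orthogonal with respect to both $I$ and $\Sigma$. If $P_2$ projects onto the third, then
$$G=P_2+\frac{ss'}{s'\Sigma s}+\frac{(t-v)(t-v)'}{1+\theta}.$$
For $i,j$ outside group 0, it follows that $g_{ij}=n^{-1}1\{i,j\text{ in the same group}\}+O(1/(bn))$, and $g_{ii}$ does not depend on $i$. The vector $(\kappa_ig_{ii})_i$ is a multiple of $t$, and $t'Gt=1/(1+\theta)$. Therefore
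$$\Lambda_1=\frac{2\kappa^2b}{n(1+\theta)}+O(1/n),\qquad\Lambda_2=\frac{2\kappa^2b}n+O(1/n).$$

Since $\Sigma$ commutes with $P$, we have $G\Sigma M=0$ and
$$B=\sum_ig_{ii}\sigma_i^2\{1-\omega_i(1-p_{ii})\}+2\sum_ig_{ii}^2\sigma_i^4.$$
Group 0 contributes $O(1/n)$. Each of the other $2bn$ observations changes its contribution by $O(1/(bn^2))$ when $\theta$ changes. So the two values of $B+\Lambda$ differ by an amount of exact order $r_N=bn^{-3/2}$.

We have $qh^4\to0$. Also $\sqrt{q+\Psi}\lesssim r_N$, by (2) and $b\gtrsim n^3$. Divide (6) by $r_N$ and apply Lemma 3 along arbitrary subsequences. This shows that, for some $\delta>0$, the two null laws of $T$ are eventually at Kolmogorov distance greater than $2\delta$.

We finish with Le Cam's two-point argument. The two laws of the data differ only in group 0. For $\theta=1+n^{-1/2}$, their Kullback–Leibler divergence is $\frac n2(\theta-1-\log\theta)\le\frac14$. By Pinsker's inequality, their total variation distance is less than $\frac12$. No $\hat F$ can lie within $\delta$ of both null laws, so the two error probabilities sum to more than $\frac12$. ∎

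### A.6 Proof of Proposition 1

Condition (A2) is immediate. The matrix $P$ is the sum of the group-averaging projection and $\tilde Z(\tilde Z'\tilde Z)^{-1}\tilde Z'$, whose entries are $O(1/N)$. This gives $h\asymp1/n$ and bounded absolute row sums for $P$.

For $G$, let $\|w\|_\infty\le1$ and $f=Gw$. We must show that $\|f\|_\infty\lesssim1$. Write $f=f_0+\tilde Zb$ with $f_0$ constant within groups. The two parts are orthogonal and $\|f\|_2\lesssim\sqrt N$. So $b$ is bounded, and hence so are the entries of $\tilde Zb$.

Since $G(\Sigma f-w)=0$, the vector $P(\Sigma f-w)$ is orthogonal to the columns of $V_0$. It therefore equals $\theta_0\mathbf 1+Z\theta$ for some $\theta_0$ and $\theta$, and its norm is $O(\sqrt N)$. Centring within groups shows that $\theta$ is bounded, and then $\theta_0$ is bounded too.

As $P$ preserves group means, the group means of $\Sigma f$ are bounded. Hence so are those of $\Sigma f_0$. The lower bound on the variances gives $\|f_0\|_\infty\lesssim1$. ∎
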